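\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\newcommand{\X}{\mathcal{X}}
\newcommand{\safeopt}{\textsc{SafeOpt}}
\newcommand{\safeslope}{\textsc{SafeSlope}}
\newcommand{\done}{\hfill$\blacksquare$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{document}
\title{\LARGE A Counting Approach to the \safeslope\ Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tuning a controller on hardware calls for a search that finds good gains
without trying unsafe ones. The \safeslope\ algorithm of Lau, Srivastava, and
Bopardikar does this with a Gaussian process model and no Lipschitz constant.
We give a short, self-contained proof of its guarantees. One sum over the run
produces an iteration at which the safe set does not grow and the sampled
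confidence interval is narrow, and this iteration certifies all later
recommendations. The argument also replaces a product in the iteration bound
by a sum. Finally, we show that the optimality claim is false as originally
stated, because its benchmark uses slope estimates obtained after its
deadline. Our theorem corrects this, and it yields the original claim whenever
an implication assumed in the original proof holds.
\end{abstract}

\section{Introduction}
When a plant is only partly modeled, its controller is often tuned by
experiment. Each experiment takes time, and a poor choice of gains can damage
the plant. A tuning method should therefore keep every experiment safe and
bound the number needed to find a good controller.

Gaussian process (GP) optimization supplies the tools for such guarantees.
Srinivas et al.\ \cite{srinivas} gave uniform confidence intervals and bounded
their squared widths by the information gain. Sui et al.\ \cite{sui} used these
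to analyze \safeopt, which enlarges a safe set using a known Lipschitz
constant. Lau, Srivastava, and Bopardikar \cite{lau} introduced \safeslope,
which replaces that constant by posterior bounds on local slopes.

The main theorem of \cite{lau}, Theorem 3.1 there, is derived from seven lemmas
and two corollaries, several of which defer to \cite{sui}. The run is cut into
windows, the uncertainty is shown to decay on each window where the safe set is
constant, and one window is charged to each reachable point. Windows are also
used for Markov decision processes \cite{turchetta}, and recent work on general
noise models relies on the same proof and product bound \cite{tokmak}.

The closest argument to ours is that of Prajapat et al.\
\cite[Thm.~1]{prajapat}. They charge all samples to one information budget, for
an exploration rule that samples only where the width is at least $\epsilon$
and stops when no such safe point remains. We borrow the single budget.
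\safeslope, however, never stops, and its safe set may keep advancing one grid
step at a time after the widths are small.

Our \underline{main contributions} are these:

1) We prove the \safeslope\ guarantees without windows, by placing squared
widths and new safe points in the same sum. Only two standard Gaussian
estimates are needed, and we prove both. The safety guarantee is that of
\cite{lau}. The iteration bound becomes additive in the size of the reachable
set.

2) We show that the optimality claim of \cite{lau} cannot be proved verbatim:
it fails on a domain with two points. We prove it with the original deadline
and a corrected benchmark, and with the original benchmark and a corrected
deadline. We recover the original claim on runs that satisfy the
implication \eqref{eq:assumed} below, which the proof in \cite{lau} takes to
hold always.

\section{Problem Overview}
\subsection{Motivating Scenario}
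A point $x$ lists the gains of a controller, $f(x)$ is the resulting cost, and
costs above a threshold $h$ are unsafe. The gains range over a finite grid
$\X\subset\mathbb{R}^n$. We write $x\sim x'$ for neighbors along a coordinate
axis and $d(x,x')$ for their distance. There are at most $n|\X|$ unordered pairs
of neighbors.

\subsection{Gaussian Processes}
Let $f$ be a zero-mean GP on $\X$ whose kernel satisfies $k(x,x)\le v^2$.
Iteration $t\ge1$ selects $x_t$ and observes $f(x_t)$ with independent
$\mathcal N(0,\xi^2)$ noise, where $\xi>0$. After $t$ observations, $f(x)$ has
posterior mean $\mu_{f,t}(x)$ and standard deviation $\sigma_{f,t}(x)$. For
$x\sim x'$, the slope
\[
 m(x,x')=\frac{f(x')-f(x)}{d(x,x')}
\]
is also Gaussian, with posterior mean $\mu_{m,t}$ and standard deviation
$\sigma_{m,t}$.

\subsection{Problem Statement}
A nonempty set $S_0\subseteq\X$ is fixed in advance and assumed safe, that is,
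$f\le h$ on $S_0$. We want $f(x_t)\le h$ for every $t$, together with
recommendations $\hat x_t$ whose cost comes within $\epsilon$ of the best cost
reachable from $S_0$.

Since $f$ is random, so is the assumption on $S_0$. A guarantee holds
\emph{with probability at least $1-\delta$} if the event that $S_0$ is safe and
the guarantee fails has probability at most $\delta$.

\section{Algorithm and Main Results}
This section recalls \safeslope, defines the benchmarks for optimality, and
states the results.

\subsection{The \safeslope\ Algorithm \cite{lau}}
The algorithm takes positive parameters $\beta_{f,t}$ and $\beta_{m,t}$.

\textbf{Step 1:} Start from $C_0(x)=(-\infty,h]$ on $S_0$ and
$C_0(x)=\mathbb{R}$ elsewhere.\footnote{In \cite{lau} the first interval is
printed as $[h,\infty)$, the form for the maximization problem of \cite{sui}. We
also build into \eqref{eq:S} the inclusion $S_{t-1}\subseteq S_t$, which is
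stated in the appendix of \cite{lau}.} Let $C_t(x)=[\ell_t(x),u_t(x)]$ be the
intersection of $C_{t-1}(x)$ with
\[
 Q_t(x)=\bigl[\mu_{f,t-1}(x)\pm\beta_{f,t}^{1/2}\sigma_{f,t-1}(x)\bigr].
\]

\textbf{Step 2:} For each pair of neighbors, form the slope bound
\[
 \hat u_t=\min_{1\le j\le t}
 \bigl(|\mu_{m,j-1}|+\beta_{m,j}^{1/2}\sigma_{m,j-1}\bigr),
\]
and put $c_t(x,x')=\hat u_t(x,x')\,d(x,x')$.

\textbf{Step 3:} Enlarge the safe set to
\begin{align}\label{eq:S}
 S_t=S_{t-1}\cup\{x'\mid{}&\exists x\in S_{t-1},\ x\sim x',\nonumber\\
 &u_t(x)+c_t(x,x')\le h\}.
\end{align}

\textbf{Step 4:} Collect the possible minimizers and expanders,
\begin{align*}
 M_t=\{x\in S_t\mid{}&\ell_t(x)\le\textstyle\min_{S_t}u_t\},\\
 G_t=\{x\in S_t\mid{}&\exists x'\notin S_t,\ x\sim x',\\
 &\ell_t(x)+c_t(x,x')\le h\}.
\end{align*}

\textbf{Step 5:} Sample a maximizer $x_t$ of the width $w_t=u_t-\ell_t$ over
$M_t\cup G_t$. Recommend a minimizer $\hat x_t$ of $u_t$ over $S_t$.

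Ties are broken by a fixed rule. If an interval ever becomes empty, a fixed
point of $S_0$ is sampled from then on. By construction, $u_t$ and $c_t$ never
increase and $S_t$ never shrinks.

\subsection{Reachability}
For $\epsilon\ge0$, the reachability operator of \cite{lau} and its closure are
\begin{align*}
 R_{\epsilon,t}(S)&=S\cup\{x'\mid\exists x\in S,\ x\sim x',\\
 &\hspace{6em}f(x)+c_t(x,x')+\epsilon\le h\},\\
 \bar R_\epsilon(S)&=\textstyle\bigcup_{T\ge1}
 R_{\epsilon,T}\circ\dots\circ R_{\epsilon,1}(S).
\end{align*}
This closure uses the slope bounds of the entire infinite run. The closure under
the bounds available at iteration $\tau\ge1$ is
$\bar R_{\epsilon,\tau}(S)=\bigcup_{j\ge1}(R_{\epsilon,\tau})^j(S)$. The
corresponding benchmarks are
\[
 f^*_\epsilon=\min_{\bar R_\epsilon(S_0)}f,\qquad
 f^*_{\epsilon,\tau}=\min_{\bar R_{\epsilon,\tau}(S_0)}f.
\]
The set $R_{\epsilon,t}(S)$ grows with both $S$ and $t$. As $\X$ is finite, the
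operator is eventually independent of $t$, and from then on the two closures
agree. Thus $f^*_{\epsilon,\tau}$ is nonincreasing in $\tau$ and first equals
$f^*_\epsilon$ at a finite, random iteration $\tau_\epsilon$.

The proof of the fifth lemma in the appendix of \cite{lau} begins by asserting,
in contrapositive form, that for all $s\ge1$,
\begin{equation}\label{eq:assumed}
 R_{\epsilon,s}(S_s)=S_s\ \Longrightarrow\ \bar R_\epsilon(S_s)=S_s.
\end{equation}
This is true for the time-invariant operator of \cite{sui}. It can fail when the
slope bounds improve after iteration $s$.

\subsection{Theoretical Results}
The maximum information gain from $T$ observations is
\[
 \gamma_T=\max_{x_1,\dots,x_T\in\X}
 \tfrac12\log\det\bigl(I+\xi^{-2}[k(x_i,x_j)]_{i,j}\bigr),
\]
where points may repeat, as they do in the algorithm. Fix numbers $\pi_t>0$ with
$\sum_{t\ge1}\pi_t^{-1}=1$. As in the proof in \cite{lau}, we take them to be
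nondecreasing; Section~\ref{sec:mono} shows that this is needed.

\begin{theorem}[\safeslope\ Guarantees]\label{thm:main}
Let $\epsilon>0$ and $\delta_f,\delta_m\in(0,1)$, and run \safeslope\ with
\[
 \beta_{f,t}=2\log\frac{|\X|\pi_t}{\delta_f},\qquad
 \beta_{m,t}=2\log\frac{n|\X|\pi_t}{\delta_m}.
\]
Put $N=|\bar R_0(S_0)|$ and
\[
 B_T=\frac{\kappa\,\beta_{f,T}\gamma_T}{\epsilon^2},\qquad
 \kappa=\frac{8v^2}{\log(1+v^2\xi^{-2})}.
\]
Let $t^*$ be the least positive integer with $t^*\ge(N+1)B_{t^*}$.

With probability at least $1-\delta_f-\delta_m$:
\begin{itemize}
\item[(i)] $f(x_t)\le h$ for all $t\ge1$.
\end{itemize}

With probability at least $1-\delta_f$, all of the following hold:
\begin{itemize}
\item[(ii)] For all positive integers $\tau,T$ with $T\ge\tau+B_T+N-1$,
\[
 f(\hat x_t)<f^*_{\epsilon,\tau}+\epsilon\quad\text{for all }t\ge T.
\]
\item[(iii)] With $\tau^*=\max\{1,\lfloor t^*-B_{t^*}-N+1\rfloor\}$,
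\[
 f(\hat x_t)<f^*_{\epsilon,\tau^*}+\epsilon\quad\text{for all }t\ge t^*.
\]
\item[(iv)] If the run satisfies \eqref{eq:assumed}, then
\begin{equation}\label{eq:original}
 f(\hat x_t)<f^*_\epsilon+\epsilon\quad\text{for all }t\ge t^*.
\end{equation}
\end{itemize}
\end{theorem}
\smallskip

The proof is in the Appendix. The constant $\kappa$ is the $C_1$ of \cite{lau},
and $t^*$ is the deadline defined there. If no such integer exists, parts (iii)
and (iv) are vacuous.

Part (i) is the safety claim of \cite{lau}, and \eqref{eq:original} is its
optimality claim. Part (ii) says that about $B_T+N$ iterations suffice to exploit
given slope bounds, in place of $(N+1)B_T$. With $\tau=\tau_\epsilon$, it attains
the original benchmark $f^*_\epsilon$. Part (iii) keeps the original deadline.
Since
\[
 \tau^*\ge\Bigl(1-\frac1{N+1}-\frac1{B_{t^*}}\Bigr)t^*,
\]
its benchmark uses the slope bounds from almost all of the first $t^*$ iterations
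when $N$ and $B_{t^*}$ are large.

The next result shows that some correction is unavoidable.

\begin{theorem}[Failure of the Uncorrected Claim]\label{thm:counter}
Let $\X=\{0,1\}$, $S_0=\{0\}$, $v=\xi=\epsilon=1$, $h=10$, $\delta_f=0.01$, and
$\pi_t=\pi^2t^2/6$. For every integer $T\ge10^5$, there are a positive definite
kernel with unit diagonal and a $\delta_m\in(0,1)$ such that $t^*\le10^5$ on every
run, while with probability greater than $0.1$ the set $S_0$ is safe and
\[
 f(\hat x_T)\ge f^*_\epsilon+\epsilon.
\]
\end{theorem}

\section{A Two-Point Example}
We now prove Theorem~\ref{thm:counter}. A small $\delta_m$ delays the use of the
slope for as long as we like, while $t^*$ stays bounded.

A $t\times t$ kernel matrix on this domain has trace $t$ and rank at most two, so
$\gamma_t\le\log(1+t/2)$. At $t=10^5$ we have $\gamma_t<11$ and $\beta_{f,t}<58$.
Also $\kappa<12$ and $N\le2$. Hence
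$(N+1)B_t<3\cdot12\cdot58\cdot11<10^5$, and $t^*\le10^5$.

Choose $\delta_m\le0.01$ so small that $\beta_{m,1}>25(T+1)$. Then choose an
integer $T'\ge T$ with $8\beta_{m,T'}\le T'$, and set $k(0,1)=-1+1/T'$.

The variables $m=f(1)-f(0)$ and $p=f(1)+f(0)$ are independent, with variances
$4-2/T'$ and $2/T'$. Each observation is $(p\pm m)/2$ plus unit noise. After $t$
observations, the precision matrix of $(m,p)$ is therefore
\[
 \begin{bmatrix}a+t/4&j/4\\ j/4&T'/2+t/4\end{bmatrix},
 \qquad \tfrac14\le a\le\tfrac12,\quad|j|\le t.
\]
Thus $\sigma_{m,t}^{-2}=a+t/4-j^2/(8T'+4t)$. Whichever points are sampled, it
follows that
\begin{equation}\label{eq:var}
 \frac4{t+2}\le\sigma_{m,t}^2\le\frac8{t+2}\qquad(0\le t\le T').
\end{equation}

Suppose that $1\le f(0)\le2$, that $|p|\le1$, and that both confidence events
$E_f,E_m$ of Lemma~\ref{lem:conf} occur. By Chebyshev's inequality for $p$, this
has probability at least $0.135-2/T'-0.02>0.1$. Then $S_0$ is safe and
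$m=p-2f(0)\in[-5,-1]$.

For $t\le T$, the lower bound in \eqref{eq:var} gives $c_t(0,1)>10$, while
$u_t(0)\ge f(0)\ge1$. So $S_T=\{0\}$ and $\hat x_T=0$.

The upper bound in \eqref{eq:var} gives
$\beta_{m,T'}^{1/2}\sigma_{m,T'-1}\le1$, so $c_{T'}(0,1)\le|m|+2\le7$ on $E_m$.
Hence $f(0)+c_{T'}(0,1)+\epsilon\le h$, which puts the point $1$ in
$\bar R_\epsilon(S_0)$. Therefore
\[
 f^*_\epsilon+\epsilon\le f(1)+1\le f(0)=f(\hat x_T).
\]
This proves the theorem. \done

\section{Discussion and Extensions}
\subsection{Comparison with the Window Argument}
The proofs in \cite{sui,lau} need the width to be small at the \emph{end} of a
prescribed window. They therefore establish that the sampled widths decrease
while the safe set is constant, define a waiting time for each starting
iteration, prove that the safe set grows within that time, and chain the waiting
times together.

Here one narrow iteration without growth is enough, wherever it falls, because
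$\min_{S_t}u_t$ never increases. Averaging finds such an iteration, so those four
steps are not needed. We retain from \cite{sui,lau} the induction that confines
$S_t$, and the local observations about narrow expanders and narrow minimizers.

\subsection{Extension to \safeopt\ and Multi-Fidelity Models}
After Lemma~\ref{lem:conf}, the proof of optimality is deterministic, and it uses
nothing about $c_t$ except that it is nonincreasing. Declaring all pairs to be
neighbors and setting $c_t=Ld$ gives \safeopt, for which \eqref{eq:assumed} always
holds. So, whenever its confidence intervals are valid and its parameters
$\beta_{f,t}$ are nondecreasing, \safeopt\ is $\epsilon$-optimal from any
iteration $T\ge B_T+N$ onward.

Parts (i) and (ii) do not use the zero prior mean. Consider the model
$f=\rho f_L+\delta$ of \cite{lau}, with $f_L$ observed everywhere without noise.
Conditionally on $f_L$, the cost is a GP with the kernel of the independent error
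process $\delta$. Both parts then hold with the variance and information gain of
that kernel.

\subsection{Non-Monotone Confidence Parameters}\label{sec:mono}
For arbitrary $\pi_t$, the same proof applies with $\max_{t\le T}\beta_{f,t}$ in
place of $\beta_{f,T}$ in $B_T$. Without this change, optimality can fail even
when $S_0=\X$.

To see this, let $S_0=\X=\{0,1\}$ carry independent standard normal values, take
$\xi,\epsilon,h,\delta_f$ as in Theorem~\ref{thm:counter}, and break ties in favor
of $0$. Set $T=10^5$ and $\pi_1=\pi_T=3$, so that $t^*\le T$. Let
$\pi_2,\dots,\pi_{T-1}\to\infty$, adjusting the terms after $T$ to keep
$\sum\pi_t^{-1}=1$. With probability tending to one, the intervals do not change
in iterations $2,\dots,T-1$, and only $0$ is sampled before iteration $T$. If also
$E_f$ occurs, $1\le f(0)\le2$, and $f(1)\le0$, then $u_T(0)<3<u_T(1)$. Hence
$f(\hat x_T)\ge\min_\X f+\epsilon$ with probability eventually above $0.05$.

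\section{Conclusion}
The guarantees of \safeslope\ follow from one sum that counts both uncertainty and
growth. The safety claim holds unchanged. The optimality claim holds with an
additive iteration bound, once its benchmark is tied to slope estimates that the
algorithm has had time to use. A natural next question is which kernels admit an
explicit bound on $\tau_\epsilon$.

\appendix
We prove Theorem~\ref{thm:main} from two standard estimates. Both come from
\cite[Lemmas 5.1, 5.3, 5.4]{srinivas}, and we include their proofs.

\begin{lemma}[Confidence Bounds]\label{lem:conf}
For $g\in\{f,m\}$, let $E_g$ be the event that
$|g-\mu_{g,t-1}|\le\beta_{g,t}^{1/2}\sigma_{g,t-1}$ at every argument of $g$ and
every $t\ge1$. Then $P[E_g]\ge1-\delta_g$.
\end{lemma}
\begin{proof}
Each sampled point is determined by earlier observations. So, given the first
$t-1$ observations, each value of $g$ is normal with the stated mean and standard
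deviation. A standard normal $Z$ has $P[|Z|>\beta^{1/2}]\le e^{-\beta/2}$. Sum this
bound over $t$ and over the $|\X|$ points, or the at most $n|\X|$ pairs of
neighbors.
\end{proof}

\begin{lemma}[Information Budget]\label{lem:budget}
For every sequence $x_1,\dots,x_T$ in $\X$,
\[
 \sum_{t=1}^T4\beta_{f,t}\,\sigma_{f,t-1}^2(x_t)\le\epsilon^2B_T.
\]
\end{lemma}
\begin{proof}
The numbers $z_t=\sigma_{f,t-1}^2(x_t)\in[0,v^2]$ depend only on the points, so we
may regard the sequence as fixed. The covariance matrix of the observations has
determinant $\prod_t(\xi^2+z_t)$, the product of their successive conditional
variances. Hence $\sum_t\log(1+\xi^{-2}z_t)\le2\gamma_T$. By concavity,
$8z\le\kappa\log(1+\xi^{-2}z)$ on $[0,v^2]$, since equality holds at both ends.
Thus $\sum_t4z_t\le\kappa\gamma_T$, and $\beta_{f,t}\le\beta_{f,T}$ gives the
claim.
\end{proof}

\medskip
\textit{Proof of Theorem~\ref{thm:main}}:
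Fix a run on which $S_0$ is safe and $E_f$ occurs. Then $\ell_t\le f\le u_t$ for
all $t$.

\textbf{Step 1 (Safety):}
Since $f\le u_t$, the update \eqref{eq:S} gives $S_t\subseteq R_{0,t}(S_{t-1})$.
By induction $S_t\subseteq\bar R_0(S_0)$, so $|S_t|\le N$. If $E_m$ also occurs,
then $f(x')\le f(x)+c_t(x,x')$ for $x\sim x'$, so each $R_{0,t}$ maps safe sets to
safe sets. As $x_t\in S_t$, this proves (i). We do not use $E_m$ again.

\textbf{Step 2 (Counting):}
Let $T\ge\tau+B_T+N-1$. By Lemma~\ref{lem:budget} and Step 1,
\[
 \sum_{s=\tau}^T\Bigl(\frac{4\beta_{f,s}\sigma_{f,s-1}^2(x_s)}{\epsilon^2}
 +|S_s\setminus S_{s-1}|\Bigr)\le B_T+N-1.
\]
The sum has at least $B_T+N$ terms, so one of them is less than $1$. At that
iteration $s$, we have $S_s=S_{s-1}$ and $w_s(x_s)<\epsilon$. Since $x_s$ maximizes
the width and $\ell_s\le f$,
\begin{equation}\label{eq:narrow}
 u_s<f+\epsilon\quad\text{on }M_s\cup G_s.
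\end{equation}

\textbf{Step 3 (Optimality):}
Suppose that neighbors $x\in S_s$ and $x'\notin S_s$ satisfy
$f(x)+c_s(x,x')+\epsilon\le h$. Then $x\in G_s$, so \eqref{eq:narrow} gives
$u_s(x)+c_s(x,x')<h$. As $x\in S_{s-1}$, the update \eqref{eq:S} puts $x'$ in
$S_s$, a contradiction. Hence $R_{\epsilon,s}(S_s)=S_s$. Since $\tau\le s$ and
$S_0\subseteq S_s$, it follows that $\bar R_{\epsilon,\tau}(S_0)\subseteq S_s$.

Let $z$ minimize $f$ over $S_s$. Then $\ell_s(z)\le f(z)\le\min_{S_s}u_s$, so
$z\in M_s$. For every $t\ge s$, \eqref{eq:narrow} now gives
\begin{equation}\label{eq:chain}
 f(\hat x_t)\le u_t(\hat x_t)\le u_t(z)\le u_s(z)<\min_{S_s}f+\epsilon.
\end{equation}
This proves (ii).

\textbf{Step 4 (The deadline $t^*$):}
If $B_{t^*}\ge1$, then $t^*\ge(N+1)B_{t^*}\ge B_{t^*}+N$. So Steps 2 and 3 apply to
$(\tau,T)=(\tau^*,t^*)$ and give (iii). Under \eqref{eq:assumed}, the set $S_s$
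found there contains $\bar R_\epsilon(S_0)$, and \eqref{eq:chain} gives (iv).

If $B_{t^*}<1$, apply Lemma~\ref{lem:budget} with $T=t^*$ to a sequence starting at
any $x\in\X$. On $E_f$ this gives
$|f(x)|\le\beta_{f,1}^{1/2}\sigma_{f,0}(x)<\epsilon/2$. Any two values of $f$ then
differ by less than $\epsilon$, and (iii) and (iv) follow. \done

\end{document}
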